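# Training Guarantees for Masked Transformer Decoders of Sparse Codes: From LP Decoding to Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for Transformer channel decoders compare test error with training error, but do not show that training makes either one small. We prove such a guarantee for a variant of the Error Correction Code Transformer whose weights are shared across positions, on codes with bounded row and column weights. For any noise distribution, gradient descent from random initialization reaches bit error rate $\varepsilon$ whenever linear programming (LP) decoding succeeds with margin $\gamma$. The network size, the number of steps and the number of training words do not depend on the blocklength $n$. They are polynomial in $1/(\gamma\varepsilon)$ when the blocks are trained one at a time. The guarantee also holds for end-to-end training of all weights, without a polynomial bound on the steps. Next, for locally tree-like codes and binary memoryless symmetric channels with finite log-likelihood ratios, we show that a cascade of blocks trained in order recovers the beliefs of belief propagation. On these channels, the two results together give codes of every rate below capacity whose decoders are trained in time polynomial in $n$ and have frame error rate at most $1/n$. The degrees of the polynomials depend on the sparsity and are not explicit.

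## I. Introduction

Neural decoders come in two kinds. Model-based decoders attach trainable weights to belief propagation (BP) [2], so they can be initialized at a good decoder. Model-free decoders feed the syndrome and the channel reliabilities to a generic network [3], which must find a decoding algorithm during training. The Error Correction Code Transformer (ECCT) [4] and its variants [5], [6] are of the second kind. The code enters their architecture through an attention mask.

Generalization bounds are known for neural BP [7]. For ECCT they were studied by Zhang, Chen, Jiang and Xia [1], whose paper is our starting point. Their bound grows with the blocklength $n$, which leads them to training sets of size linear in $n$, and the sparsity of the mask improves it through a logarithmic factor. However, a small generalization gap is compatible with a decoder that corrects nothing. This leaves the following question: *does gradient descent turn a randomly initialized masked Transformer into a good decoder, up to what noise level, and at what cost for long codes?*

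Several results on training are close to this question. Karan, Shah, Chen and Eldar [8] show that layerwise training of an unrolled network matches Bayes approximate message passing, with the message-passing structure built in. Zhu, Xu and You [9] study gradient training and reliability certificates for bitwise neural decoders of polar codes. Daniely [10] proves that layerwise training learns hierarchies in which each label is a simple function of the input or of earlier labels. A Gaussian channel offers no such hierarchy, since a bounded part of the input does not in general determine a bit. Finally, residual blocks can be viewed as rounds of boosting under a weak learning assumption [11], [12]. We adopt that view and prove the assumption from the geometry of the code.

We study codes with bounded row and column weights, and a variant of ECCT with weights shared across positions. Our contributions are as follows. (1) For every noise distribution, gradient descent reaches a small bit error rate (BER) whenever LP decoding [13] has a margin, with a network and a training set whose sizes do not depend on $n$ (Theorem 1). Short cycles are allowed. The cost is polynomial for block-by-block training, and the guarantee extends to end-to-end training at a larger cost. (2) On locally tree-like codes and symmetric memoryless channels with finite log-likelihood ratios, $t$ blocks trained in order reproduce $t$ iterations of BP, although the network holds no edge messages (Theorem 2). (3) Combining the two, polynomial-time training gives vanishing frame error rate (FER) up to the BP threshold of locally tree-like expander codes, and achieves the capacity of these channels (Theorem 3 and Corollary 2). We know of no earlier threshold or capacity guarantee for a gradient-trained Transformer decoder.

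## II. Preliminaries

### A. Problem Statement

Let $H\in\{0,1\}^{r\times n}$ be a parity-check matrix without zero rows. Write $N(v)$ and $N(c)$ for the neighbors of a bit $v$ and a check $c$ in its Tanner graph. The hard decision on the received word differs from the codeword by an error pattern $e\in\{0,1\}^n$, and $z_v=1-2e_v$ is the sign of the multiplicative noise.

A sample is a pair $(\zeta,e)$ drawn from a distribution $\mathcal D$, where $\zeta\in[-1,1]^n$ lists the reliabilities. The decoder sees $\zeta$ and the syndrome $s=He \bmod 2$. It outputs logits $f_v$, sets $q_v=\operatorname{sigmoid}(f_v)$, and flips the bits with $q_v>1/2$. Its *soft error* is $\mathcal R_{\rm soft}=\mathbb E\|q-e\|_1/n$, and

$$\mathcal R_{\rm BER}\le 2\mathcal R_{\rm soft},\qquad \mathcal R_{\rm FER}\le n\mathcal R_{\rm BER}. \tag{1}$$

Hats denote averages over $m$ independent training words. Training minimizes $\hat{\mathcal L}$, the average over words and bits of the cross-entropy

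$$\ell(f_v,e_v)=\log(1+\exp f_v)-e_vf_v,\qquad \partial\ell/\partial f_v=q_v-e_v. \tag{2}$$

Weights are measured in the Frobenius norm. Running times count real arithmetic operations and evaluations of the activation functions.

### B. LP Decoding and Belief Propagation

For each check $c$ and each $A\subseteq N(c)$ with $|A|\not\equiv s_c \pmod 2$, let

$$g_{c,A}(q)=1-\sum_{u\in A}(1-q_u)-\sum_{u\in N(c)\setminus A}q_u .$$

In syndrome form, the LP decoder [13] minimizes $\langle\zeta,q\rangle$ over $q\in[0,1]^n$ subject to all $g_{c,A}(q)\le0$. Its success is governed by the fundamental cone [14]. We use only the rows of weight at least three, and put

$$\mathcal K=\Big\{\omega\ge0:\ \omega_v\le\sum_{u\in N(c)\setminus v}\omega_u\ \text{ whenever } v\in N(c),\ |N(c)|\ge3\Big\}.$$

**Definition 1 (LP Deficiency).** For a margin $\gamma\in(0,1/2]$, let

$$D_\gamma(\zeta,e)=\frac1n\max_{\omega\in\mathcal K\cap[0,1]^n}\sum_v(\gamma-\zeta_vz_v)\,\omega_v\ \in[0,2],\qquad D_\gamma=\mathbb E_{\mathcal D}\,D_\gamma(\zeta,e).$$

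If all rows have weight at least three, $D_\gamma(\zeta,e)=0$ says that every feasible $q$ costs at least $\gamma\|q-e\|_1$ more than $e$.

When discussing BP, we assume a binary memoryless symmetric (BMS) channel whose log-likelihood ratio (LLR) is almost surely finite. This includes the additive white Gaussian noise (AWGN) channel and the binary symmetric channel. We then take $\zeta_v=\tanh(|\mathrm{LLR}_v|/2)$ and break ties by a fair coin. The pairs $(\zeta_v,e_v)$ are i.i.d., with $\Pr(e_v=1\mid\zeta_v)=(1-\zeta_v)/2$. BP starts from $b^0_v=-|\mathrm{LLR}_v|$ and $\mu^0_{c\to v}=0$, and iterates

$$\mu^t_{c\to v}=-2\operatorname{artanh}\Big((-1)^{s_c}\!\!\prod_{u\in N(c)\setminus v}\!\!\tanh\frac{\mu^{t-1}_{c\to u}-b^{t-1}_u}{2}\Big),\qquad b^t_v=b^0_v+\sum_{c\in N(v)}\mu^t_{c\to v}. \tag{3}$$

Put $\pi^t_v=\operatorname{sigmoid}(b^t_v)$. If the ball of radius $2t$ around $v$ is a tree, then $\pi^t_v$ is the posterior probability of $e_v=1$ given the reliabilities and syndrome bits in that ball [15]. Let $\tau_t(H)$ be the fraction of bits whose ball is not a tree.

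## III. Main Results

### A. The Pipeline of the Decoder

There is one token for each bit and one for each check.

**Definition 2 (Sparse Mask).** A $P$-sparse mask gives each token $i$ a set $\mathcal M(i)\ni i$ of at most $P$ tokens to attend to. For a bit $v$ and a check $c$, we require $c\in\mathcal M(v)\iff v\in\mathcal M(c)\iff H_{cv}=1$. The *Tanner mask* has no other entries.

The Tanner mask has the bit–check pattern used in [5]. The mask of [1], [4], which also joins bits that share a check, is another example.

**Definition 3 (Block).** A block receives $s$ and a vector $a_v\in[-1,1]^{d_0}$ at each bit. It forms the tokens

$$X_v=\big(1,\ |\mathcal M(v)|/P,\ a_v,\ 0\big),\qquad X_c=\big(0,\ |\mathcal M(c)|/P,\ \mathbf 0,\ s_c\big).$$

Let $\phi$ be the GELU activation. On tokens in $\mathbb R^{d'}$, an attention layer computes

$$p_j=\phi(U[X_j;1]),\qquad \operatorname{Att}(X)_i=\Big(X_i,\ \sum_{j\in\mathcal M(i)}\operatorname{softmax}_j(p_i^\top Qp_j)\,p_j\Big),$$

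where $U$ has $2P(d'+1)+1$ rows. The block applies two such layers and a feed-forward layer of width $J$:

$$\Psi=\operatorname{Att}_2(\operatorname{Att}_1(X)),\qquad \Phi_v(a;\vartheta)=\phi(U_3[\Psi_v;1])\in\mathbb R^J .$$

Its weights are $\vartheta=(U_1,Q_1,U_2,Q_2,U_3)$. The initial value $\vartheta_0$ has $Q_1=Q_2=0$, i.i.d. $\mathcal N(0,1)$ entries in $U_1,U_2$, and i.i.d. $\mathcal N(0,J^2)$ entries in $U_3$.

**Definition 4 (Residual Decoder).** Each bit carries a state in $\mathbb R^d$, starting from $h^0_v=0$. For $t=1,\dots,T$,

$$h^t_v=h^{t-1}_v+W_t\,\Phi_v(a^{t-1};\vartheta_t),\qquad\text{where } a^t_v=\big(\zeta_v,\tanh(h^t_v/2)\big).$$

The logit $f_v$ is the first coordinate of $h^T_v$. Every block $\theta_t=(W_t,\vartheta_t)$ starts at $(0,\vartheta_0)$, with the same draw $\vartheta_0$.

This differs from the model in [1] in having residual connections, a per-bit readout and no position-specific weights (compare [6]). Each block also rereads the input, and the output matrices start at zero, as in [16]. The initialization contains no decoding rule.

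### B. Training Guarantee via LP Decoding

The analysis uses the convex penalty

$$V(q)=\tfrac12\sum_{c,A}\big(g_{c,A}(q)\big)_+^2 ,$$

which plays no part in the training algorithm.

**Lemma 1 (Descent Direction).** Let $H$ have row and column weights below $P$. For $\kappa\in(0,1/2)$, put $\Lambda=6\kappa^{-2}P^{2\lceil\log_{3/2}(1/\kappa)\rceil}$. For every $(\zeta,e)$ and every $q\in[0,1]^n$,

$$\frac1n\big\langle\zeta+\Lambda\nabla V(q),\ q-e\big\rangle\ \ge\ \frac\gamma n\|q-e\|_1-4D_\gamma(\zeta,e)-3\kappa. \tag{4}$$

The proof is in Appendix A. By (2), the left side is the derivative of the cross-entropy along a direction that one block can approximate without knowing $e$. The inequality holds for every $q$, so it applies whatever the earlier blocks have learned. This use of relative entropy as a potential comes from the analysis of mirror descent [17].

We train by full-batch gradient descent. At step $k=0,\dots,K-1$, block $t$ moves by $-\eta_{t,k}\nabla_{\theta_t}\hat{\mathcal L}$. We return the iterate with the smallest empirical soft error.

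**Theorem 1.** Fix $P\ge2$, $d\ge1$ and $\delta\in(0,1)$. There are constants $C_1,C_2,C_3$, depending only on $P,d,\delta$, with the following property. For $\gamma,\varepsilon\in(0,1/2]$, let $J=\lceil(\gamma\varepsilon)^{-C_1}\rceil$ and $\rho=J^{-C_2}$, and use one of these schedules:

| Schedule | Learning rate $\eta_{t,k}$ | Depth $T$ | Steps $K$ |
|---|---|---|---|
| Sequential | $\rho$ if $t=k+1$, otherwise $0$ | $\lceil2\rho^{-2}\rceil$ | $T$ |
| End-to-end, geometric | $2^{-t}\eta$ | $\lceil2\rho^{-2}\rceil$ | $\lfloor2^T\rho/\eta\rfloor+1$ |
| End-to-end, uniform | $\eta$ | $\lceil\exp(\rho^{-2})\rceil$ | $\lfloor\rho/\eta\rfloor+1$ |

Here $\eta$ is any positive number below a threshold that depends only on $P,d,\delta,\gamma,\varepsilon$. Then, for every $H$ with a $P$-sparse mask, every $\mathcal D$ and every $m\ge(JT)^{C_3}$, with probability at least $1-\delta$ over the initialization and the training set,

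$$\mathcal R_{\rm BER}\ \le\ \frac{8D_\gamma}{\gamma}+\varepsilon .$$

*Proof-Sketch of Theorem 1.* The initial features of a block approximately span the direction in (4). Suppose that a block and all later blocks are still near their initial values. Then the later blocks act almost as the identity, and (4) bounds the gradient of that block from below as long as the soft error is large. Each schedule spends enough learning rate on such blocks to lower the loss by more than its initial value $\log 2$. Hence the soft error must become small. A covering argument transfers this to unseen words. Appendices B and C give the full proof.

On the AWGN channel, a margin can be obtained by giving up a little signal-to-noise ratio. A similar trade for the binary symmetric channel appears in [18]. Let $P_{\rm LP}(\sigma)$ be the FER of LP decoding at noise standard deviation $\sigma$.

**Corollary 1 (AWGN Channel).** Suppose that all rows of $H$ have weight at least three. Let $y$ be the channel output, $Y=2(1+\sigma^2)/(\gamma\varepsilon)$ and $\zeta_v=\min(|y_v|,Y)/Y$. Train as in Theorem 1 with margin $\gamma/Y$. With probability at least $1-\delta$,

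$$\mathcal R_{\rm BER}\le\frac{8\sigma}{\gamma}\Big(P_{\rm LP}\big(\tfrac{\sigma}{1-\gamma}\big)+\exp(-n/6)\Big)+2\varepsilon .$$

For example, $(3,6)$-regular codes of sufficiently large logarithmic girth have $P_{\rm LP}(0.735)\le\exp(-n^{c})$ for some $c>0$ [19, Thm. 1]. Taking $\varepsilon=n^{-2}$, sequential training reaches FER $O(1/n)$ on these codes in polynomial time, for every fixed $\sigma<0.735$.

### C. Training Guarantee up to Capacity

To go beyond LP decoding of the channel output, we first learn better reliabilities.

**Definition 5 (Cascade).** Stage $i$ of a cascade is an independently initialized block with the Tanner mask. Its input is $a_v=(\zeta_v,q^1_v,\dots,q^{i-1}_v)$, and its output is $q^i_v=\operatorname{sigmoid}\langle w_i,\Phi_v\rangle$. The stages are trained in order. Each $w_i$ is trained from zero by gradient descent on the cross-entropy of a fresh sample, with all other weights frozen.

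**Theorem 2 (Training Recovers BP).** Fix $P$, $t$, $\varepsilon,\delta\in(0,1)$ and a BMS channel with finite LLRs. There are widths, learning rates, step counts, sample sizes and $\tau\in(0,\varepsilon)$, depending only on these data, with the following property. Let $H$ have row weights at least two, row and column weights below $P$, and $\tau_t(H)\le\tau$. Then, with probability at least $1-\delta$, the trained cascade satisfies

$$\frac1n\sum_v\mathbb E\,|q^i_v-\pi^i_v|\le\varepsilon\qquad\text{for all } i\le t .$$

Its BER exceeds by at most $3\varepsilon$ that of any decoder whose decision at each bit depends only on the ball of radius $2t$.

*Proof-Sketch of Theorem 2.* The messages leaving a check can be recomputed from the past beliefs of its own bits. So if the first $t-1$ stages output the BP beliefs, one more block can express $\pi^t_v$. On a tree, $\pi^t_v$ is the posterior given everything that stage $t$ can depend on. A near-minimizer of the convex loss of that stage must therefore be close to it. See Appendix E.

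**Theorem 3 (BP Threshold).** Fix $\delta\in(0,1)$ and a BMS channel with finite LLRs. Let $(H_n)$ have row weights at least two, and row and column weights below $P$. Assume:

1. $\tau_t(H_n)\to0$ for every $t$.
2. The BER of $t$ iterations of BP tends to zero as first $n\to\infty$ and then $t\to\infty$.
3. For some constants $l\ge1$ and $\lambda>0$, a set of rows of weight at least three forms a matrix of column weight $l$ in which any $j\le2\lambda n$ columns meet at least $7lj/8$ rows.

Train a cascade as in Theorem 2, with suitable parameters independent of $n$. Then train a residual decoder on fresh words with reliabilities $\zeta'_v=1-2q^t_v$, using the sequential schedule with $\gamma=1/6$ and $\varepsilon=1/(2n^2)$. Training and decoding take time polynomial in $n$. For all large $n$, with probability at least $1-\delta$,

$$\mathcal R_{\rm FER}\le1/n .$$

*Proof-Sketch of Theorem 3.* The cascade leaves a small constant fraction of unreliable bits. By expansion, the LP with costs $\zeta'$ then has margin $1/6$, except with exponentially small probability. Theorem 1 applies because it allows any distribution. See Appendix F.

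Typical regular low-density parity-check (LDPC) codes of column weight at least nine satisfy conditions 1 and 3 [15]. For them, condition 2 says that the channel is below the BP threshold.

**Corollary 2 (Capacity).** For every BMS channel with finite LLRs and every positive $R$ below its capacity, there are LDPC codes of rate at least $R$ and growing length for which the conclusion of Theorem 3 holds.

### D. Asymptotic Scaling and Insights

**Code length:** For fixed $P,\gamma,\varepsilon$, a number of training words independent of $n$ suffices, and sequential training takes time linear in $n$. The linear sample size suggested in [1] is therefore unnecessary for the present architecture.

**Depth:** These guarantees are beyond the reach of the network's linearization at initialization. Since all $W_t$ start at zero, that linearization has radius two under the Tanner mask. On a tree-like code it cannot beat one BP iteration, whereas the trained network reaches arbitrarily small BER in the example after Corollary 1.

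**Sparse attention:** The mask helps optimization in two ways. It lets one block evaluate the parity inequalities at each bit. Its sparsity also keeps the penalty weight $\Lambda$ independent of $n$, because a violated inequality can be repaired locally.

**Limitations:** The exponents in Theorem 1 and the sizes in Theorem 2 are not explicit and may be very large. We do not obtain polynomial dependence on the gap to capacity, or a polynomial number of end-to-end steps. The results do not cover dense parity-check matrices or the original ECCT trained with Adam.

## IV. Conclusion

For sparse codes, gradient descent provably trains a masked Transformer with shared weights to decode. A margin for LP decoding supplies a descent direction at every state of the network. On tree-like graphs, greedy training recovers BP. Together these facts give polynomial-time training at all rates below the capacity of BMS channels with finite LLRs. It remains open whether end-to-end training with a single learning rate can do the same.

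## Appendix A. Proof of Lemma 1

Put $\omega=|q-e|$, so that $q_v-e_v=z_v\omega_v$. For each check of weight at least three, let

$$\Delta_c=\max_{v\in N(c)}\Big(\omega_v-\sum_{u\in N(c)\setminus v}\omega_u\Big)_+\in[0,1].$$

Let $A$ be the support of $e$ in $N(c)$, with the membership of $v$ reversed. Then $g_{c,A}(q)=\omega_v-\sum_{u\in N(c)\setminus v}\omega_u$. Hence $V(q)\ge\frac12\sum_c\Delta_c^2$. Call $c$ *bad* if $\Delta_c>\kappa$. There are at most $2V(q)/\kappa^2$ bad checks.

We move $\omega$ into $\mathcal K$ by adding a geometrically decaying vector, in the manner of the canonical completion of [14]. Join two bits if they share a check. Let $\operatorname{dist}(v)\in[0,\infty]$ be the distance in this graph from $v$ to the bits of the bad checks, and set

$$\nu_v=3\max\big\{\kappa,\ (2/3)^{\operatorname{dist}(v)}\big\}.$$

Bits $u,v$ in a common check satisfy $\nu_u\ge2\nu_v/3$. So if $|N(c)|\ge3$ and $v\in N(c)$,

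$$\sum_{u\in N(c)\setminus v}\nu_u-\nu_v\ \ge\ \nu_v/3\ \ge\ \Delta_c .$$

The last step uses $\nu_v=3$ if $c$ is bad, and $\nu_v\ge3\kappa$ otherwise. Therefore $(\omega+\nu)/4\in\mathcal K\cap[0,1]^n$.

Let $r_0=\lceil\log_{3/2}(1/\kappa)\rceil$. At most $P^{2r_0}$ bits lie at distance less than $r_0$ from the bits of a given check. Thus $\|\nu\|_1\le3\kappa n+\Lambda V(q)$. Definition 1 and $\gamma-\zeta_vz_v\ge-1$ now give

$$\langle\zeta,q-e\rangle=\sum_v\zeta_vz_v\omega_v\ \ge\ \gamma\|\omega\|_1-4nD_\gamma(\zeta,e)-3\kappa n-\Lambda V(q).$$

Finally, $V$ is convex and $V(e)=0$, so $\langle\nabla V(q),q-e\rangle\ge V(q)$. Adding $\Lambda$ times this inequality proves (4). ∎

## Appendix B. Approximation of Local Rules

The *view* of a bit $v$ consists of $a_v$ and the multiset, over $c\in N(v)$, of the pairs $\big(s_c,\{\!\{a_u:u\in N(c)\setminus v\}\!\}\big)$. A *local rule* is a real function of the view. We call it continuous, or semialgebraic, if it is so in the vectors $a_u$ for each of the finitely many choices of degrees and syndrome bits.

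We use two known results.

**Fact 1** ([20, Thm. 3.3]). Let $\phi$ be analytic and not a polynomial. For almost every $U$ with $2P(d'+1)+1$ rows, the map $\mu\mapsto\int\phi(U[x;1])\,d\mu(x)$ is injective on the measures on $\mathbb R^{d'}$ supported on at most $P$ points.

**Fact 2** (Łojasiewicz inequality [21, Thm. 6.4]). Let $F_1,F_2$ be continuous subanalytic functions on a compact cube. If $F_2$ vanishes wherever $F_1$ does, then $|F_2|\le C|F_1|^{1/C}$ for some $C$.

**Lemma 2.** Fix $P$, $d_0$, $\delta$ and a continuous local rule $F$. For each $\alpha\in(0,1/2)$ and all large $J$, with probability at least $1-\delta$ there is $w\in\mathbb R^J$ such that $\|w\|\le\alpha$ and

$$\big|\langle w,\Phi_v(a;\vartheta_0)\rangle-F(\text{view of }v)\big|\le\alpha$$

for all $H$, all $P$-sparse masks, all inputs and all $v$. If $F$ is also semialgebraic, then $J\ge\alpha^{-C}$ suffices, with $C$ independent of $\alpha$.

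*Proof.* At initialization, attention is a uniform average. A token records $|\mathcal M(i)|$. So by Fact 1, almost surely $\operatorname{Att}_1(X)_i$ determines $X_i$ and the multiset $\{\!\{X_j:j\in\mathcal M(i)\}\!\}$. Likewise, $\Psi_v$ determines $X_v$ and the multiset of the $\operatorname{Att}_1(X)_j$ with $j\in\mathcal M(v)$. The first coordinate tells checks from bits. Hence $\Psi_v$ determines the view of $v$.

There are finitely many types of two-step mask neighborhood, including their discrete labels. For each type, the vectors $a_u$ range over a cube on which $\Psi_v$ is analytic. Thus $F=\tilde F(\Psi_v)$ for a function $\tilde F$ on a compact subset of a space of fixed dimension, and $\tilde F$ is continuous by compactness.

Suppose that $F$ is semialgebraic. Apply Fact 2 on each product of two cubes to $\|\Psi_v(a)-\Psi_v(a')\|^2$ and $F(a)-F(a')$. This shows that $\tilde F$ is Hölder continuous. Outside an event of probability $\delta/2$ over $U_1,U_2$, its Hölder constant, its inverse exponent and the radius of its domain are at most a deterministic constant.

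Extend $\tilde F$ to a periodic Hölder function. A product Fejér mean approximates it within $\alpha/4$, using polynomially many terms in $1/\alpha$, with bounded coefficients and polynomially bounded frequencies. Each term depends on one linear form and can be interpolated piecewise linearly. So $\tilde F$ is within $\alpha/2$ of a sum

$$\sum_{i\le N}\beta_i\,\langle u_i,[\Psi_v;1]\rangle_+,\qquad\|u_i\|=1,\qquad N+\sum_i|\beta_i|\le\alpha^{-C'} .$$

We finish with a random-feature argument (compare [22]). The rows of $U_3/J$ are standard Gaussian vectors of fixed dimension. Each lies within distance $\alpha^{C''}$ of a given $u_i$ with probability at least a fixed power of $\alpha$. For $J\ge\alpha^{-C}$, every $u_i$ has such a row, except with probability $\delta/2$. Add $\beta_i/J$ to the corresponding entry of $w$. Since $|\phi(Jx)/J-x_+|\le1/J$, taking $C''$ and then $C$ large gives both claims.

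If $F$ is only continuous, use a continuous periodic extension. The same argument shows that, for almost every $U_1,U_2$, the conditional probability of success tends to one as $J\to\infty$. Dominated convergence completes the proof. ∎

**Lemma 3.** There is $C=C(P,d_0)$ such that, for $B\ge2$ and $\|\vartheta\|\le B$, the vector $\Phi_v$ has norm at most $B^C$. It is also $B^C$-Lipschitz in $\vartheta$, and in $a$ for the norm $\max_u\|a_u\|$.

*Proof.* The input tokens are bounded, $\phi$ is Lipschitz with $\phi(0)=0$, and softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. A block composes a fixed number of these maps, bilinear maps and convex combinations. Each contributes a factor polynomial in $B$. ∎

## Appendix C. Proof of Theorem 1

Constants $C$ depend only on $P,d,\delta$. Put $\kappa=\gamma\varepsilon/22$, and note that $\Lambda\le\kappa^{-C}$.

*Step 1: The direction.* The output $q_v=(1+\tanh(f_v/2))/2$ is an affine function of $a^T_v$. So $\zeta_v$ and $\partial V/\partial q_v$ are continuous semialgebraic local rules of $a^T$, and they do not depend on $\gamma$ or $\varepsilon$. Apply Lemma 2 to both with $\alpha=\kappa/(1+\Lambda)$. If $C_1$ is large, then $J\ge1/\kappa$, and with probability at least $1-\delta/4$ there is $w$ with $\|w\|\le1$ such that $\langle w,\Phi_v(a^T;\vartheta_0)\rangle$ is always within $\kappa$ of $\zeta_v+\Lambda\,\partial V/\partial q_v$. By Lemma 1, for every word and all values of the weights,

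$$\frac1n\sum_v(q_v-e_v)\langle w,\Phi_v(a^T;\vartheta_0)\rangle\ \ge\ \frac\gamma n\|q-e\|_1-4D_\gamma(\zeta,e)-4\kappa. \tag{5}$$

Also $\|\vartheta_0\|\le J^C$ with probability at least $1-\delta/4$. Fix an initialization with both properties. Let $M\in[1,J^C]$ bound the norm and the Lipschitz constants in Lemma 3 on $\|\vartheta-\vartheta_0\|\le1$. Choose $C_2$ so that

$$\rho\le\min\{\kappa/(16M^3),\ \kappa^2/2\}.$$

*Step 2: Blocks near initialization.* Put $\beta=4M\rho\le1/(2M)$, and suppose that

$$\sum_{t'\ge t}\|\theta_{t'}-(0,\vartheta_0)\|\le\beta. \tag{6}$$

The blocks before $t$ are arbitrary. We claim that

$$\|\nabla_{\theta_{t'}}\hat{\mathcal L}\|\le4M\quad(t'\ge t),\qquad\|\nabla_{\theta_t}\hat{\mathcal L}\|\ge\gamma\hat{\mathcal R}_{\rm soft}-4\hat D_\gamma-5\kappa. \tag{7}$$

Measure states by $\max_v\|h_v\|$. For $t'\ge t$, the Jacobian of block $t'$ is within $M\|W_{t'}\|$ of the identity. Hence $\partial h^T/\partial h^{t'}$ is within $\exp(M\beta)-1\le2M\beta\le1$ of the identity. A unit perturbation of $\theta_{t'}$ changes $h^{t'}$ at rate at most $2M$. With (2), this gives the upper bound.

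For the lower bound, perturb the first row of $W_t$ in the direction $w$. The derivative of $f_v$ is within $2M^2\beta$ of $\langle w,\Phi_v(a^{t-1};\vartheta_t)\rangle$. Replacing $\vartheta_t$ by $\vartheta_0$ costs at most $M\beta$. Replacing $a^{t-1}$ by $a^T$ costs at most $M^2\beta$, because $h^T$ is within $M\beta$ of $h^{t-1}$. The total error is at most $4M^2\beta\le\kappa$. The claim follows from (2), (5) and $\|w\|\le1$.

Call $(t,k)$ *fresh* if $\sum_{t'\ge t}\sum_{k'<k}\eta_{t',k'}\le\rho$. By induction on $k$, the upper bound in (7) shows that (6) holds at step $k$ for every fresh pair.

*Step 3: Descent.* Write $\theta^k$ for the vector of all weights at step $k$. We show that

$$\hat{\mathcal L}(\theta^{k+1})\le\hat{\mathcal L}(\theta^k)-\tfrac12\sum_t\eta_{t,k}\|\nabla_{\theta_t}\hat{\mathcal L}(\theta^k)\|^2. \tag{8}$$

In the sequential schedule, the active block $t$ and all later blocks have $W=0$. So only $W_t$ moves, and $f$ is affine in it. The loss is $(M^2/4)$-smooth in $W_t$ and $\rho\le M^{-2}$, which gives (8).

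For $\eta\le1$, all three schedules satisfy $\sum_k\max_t\eta_{t,k}\le2^T$. Also $\hat{\mathcal L}(\theta^0)=\log2$. As long as (8) has held, Cauchy–Schwarz therefore gives

$$\|\theta^k-\theta^0\|\le\sqrt{2^T\cdot2\log2}\le2^T. \tag{9}$$

The loss of one bit is a smooth function of the weights and of the inputs in its $2T$-step mask neighborhood. There are finitely many types of such neighborhoods, and the inputs are bounded. So on the ball of radius $2^T+1$ around $\theta^0$, the gradient and Hessian of $\hat{\mathcal L}$ have norm at most some $G\ge1$ that depends only on $P,d,\delta,\gamma,\varepsilon$. For $\eta\le1/G$, induction on $k$ proves (8) and (9) for both end-to-end schedules.

*Step 4: Small training error.* Let $\Gamma$ be the sum of $\eta_{t,k}$ over all fresh pairs. In the sequential schedule, $\Gamma=T\rho$. For rates $\eta_t$ that do not depend on $k$, block $t$ is fresh for at least $\rho/\sum_{t'\ge t}\eta_{t'}$ steps, so

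$$\Gamma\ge\rho\sum_{t=1}^T\frac{\eta_t}{\sum_{t'\ge t}\eta_{t'}} .$$

This is at least $\rho T/2$ for geometric rates and at least $\rho\log T$ for uniform rates. In every case $\Gamma\ge1/\rho\ge2/\kappa^2$.

Suppose that $\gamma\hat{\mathcal R}_{\rm soft}>4\hat D_\gamma+6\kappa$ at every iterate. Then (7) and (8) make the loss fall by at least $\Gamma\kappa^2/2\ge1>\log2$, which is impossible. So the returned iterate satisfies

$$\hat{\mathcal R}_{\rm soft}\le(4\hat D_\gamma+6\kappa)/\gamma. \tag{10}$$

*Step 5: Generalization.* As in [1], we cover the weight space. We apply the cover to the soft error, which is Lipschitz in the weights. The ball (9) does not depend on the training set and has dimension at most $CJT$. By Lemma 3, each $q_v$ is $(J2^T)^{CT}$-Lipschitz on it. So there is a net of logarithmic size at most $CJT^2(T+\log J)$ that approximates every $q_v$ uniformly within $\kappa/4$.

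If $C_3$ is large, Hoeffding's inequality and a union bound give the following with probability at least $1-\delta/2$: $\mathcal R_{\rm soft}\le\hat{\mathcal R}_{\rm soft}+\kappa$ throughout the ball, and $\hat D_\gamma\le D_\gamma+\kappa$. With (1) and (10),

$$\mathcal R_{\rm BER}\le(8D_\gamma+22\kappa)/\gamma=8D_\gamma/\gamma+\varepsilon. \qquad∎$$

## Appendix D. Proof of Corollary 1

By symmetry we may take $y_v=1+\sigma\xi_v$, with $\xi$ standard Gaussian. Then $Y\zeta_vz_v\ge y_v-(y_v-Y)_+\ge y_v-y_v^2/(4Y)$, and so

$$Y D_{\gamma/Y}\le\frac1n\,\mathbb E\max_{\omega\in\mathcal K\cap[0,1]^n}\sum_v(\gamma-y_v)\omega_v+\frac{1+\sigma^2}{4Y}. \tag{11}$$

The vector $y'=(y-\gamma\mathbf 1)/(1-\gamma)$ is a channel output at noise level $\sigma/(1-\gamma)$. If the maximum is positive, some $\omega\in\mathcal K$ has $\langle y',\omega\rangle<0$. A small multiple of $\omega$ satisfies all parity inequalities for the zero syndrome, so LP decoding fails on $y'$.

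The maximum is always at most $n\sigma Z$, where $Z=\frac1n\sum_v(-\xi_v)_+$. The variable $Z$ has mean below $0.4$ and is $n^{-1/2}$-Lipschitz in $\xi$. Gaussian concentration gives

$$\mathbb E(Z-1)_+\le\int_{0.6}^\infty\exp(-nx^2/2)\,dx\le\exp(-n/6).$$

So the first term on the right of (11) is at most $\sigma\big(P_{\rm LP}(\sigma/(1-\gamma))+\exp(-n/6)\big)$. The second equals $\gamma\varepsilon/8$. Substituting into Theorem 1 proves the claim. ∎

## Appendix E. Proof of Theorem 2

We use induction on $t$; the case $t=0$ is empty. Expectations are over a new word and a uniformly random bit $v$.

*Step 1: BP as a rule on past beliefs.* By (3) and induction on $i$, the messages $\mu^i_{c\to u}$ for $u\in N(c)$ are continuous functions of $s_c$ and of the beliefs $b^j_{u'}$ with $u'\in N(c)$ and $j<i$. They are finite because the rows have weight at least two. Hence $b^t_v$ is a continuous function $F_0$ of the view formed from the vectors $(b^0_u,\dots,b^{t-1}_u)$. Related message-free forms of BP appear in [23].

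*Step 2: A bounded rule.* Fix $\alpha\in(0,1/3)$ with $\sqrt{5\alpha}\le\varepsilon/2$, and put $B=\log(1/\alpha)$. There are finitely many types of ball of radius $2t$. So for some $B'$ independent of $H$, all the beliefs in the view lie in $[-B',B']$ with probability at least $1-\alpha/B$.

Define a continuous local rule $F$ on the inputs of stage $t$ as follows. Convert $(1-\zeta_u)/2$ and each $q^j_u$ to a logit clipped to $[-B',B']$, apply $F_0$, and clip the result to $[-B,B]$. Let $a^*$ be the input with each $q^j$ replaced by $\pi^j$. Then

$$\mathbb E\,|F(a^*)-\operatorname{clip}_B(b^t_v)|\le2\alpha .$$

Since $F$ is bounded and uniformly continuous, there is $C'$ such that $|F(a)-F(a^*)|\le\alpha+C'\sum_u\|a_u-a^*_u\|_1$, where the sum is over the view. Each bit lies in at most $P^2$ views. Apply the induction hypothesis with confidence parameter $\delta/2$ and accuracy $\min\{\varepsilon,\alpha/(C'P^2t)\}$. This gives $\mathbb E|F(a)-F(a^*)|\le2\alpha$.

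Let $\mathcal T$ be the event that the ball of $v$ is a tree. Take $\tau\le\min\{\varepsilon/2,\alpha/(B+1)\}$, and no larger than the value required by the induction hypothesis. The loss is 1-Lipschitz in the logit, and clipping raises it by at most $\exp(-B)=\alpha$. The loss of $F$ never exceeds $B+1$. Therefore

$$\mathbb E\,\ell(F(a),e_v)\le\mathbb E[\mathbf 1_{\mathcal T}\,\ell(b^t_v,e_v)]+6\alpha .$$

*Step 3: Training.* For a large enough width, Lemma 2 gives $w$ with $\|w\|\le1$ that approximates $F$ within $\alpha$, and Lemma 3 bounds the features by a constant $M$. We may arrange that both hold with probability at least $1-\delta/4$.

The empirical loss is convex and $M^2$-smooth in $w_t$. After $K\ge M^2/\alpha$ steps of size $M^{-2}$ from zero, it is at most $\hat{\mathcal L}(w)+M^2\|w\|^2/(2K)\le\hat{\mathcal L}(w)+\alpha$. The iterates and $w$ lie in a ball whose radius and dimension do not depend on $H$. By Hoeffding's inequality on a net, a sample size independent of $H$ makes the empirical and true losses $\alpha$-close on this ball, with probability at least $1-\delta/4$. So the true loss of stage $t$ is at most

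$$\mathbb E[\mathbf 1_{\mathcal T}\,\ell(b^t_v,e_v)]+10\alpha .$$

*Step 4: Identification.* Under the Tanner mask, $q^t_v$ depends only on the ball of radius $2t$. On $\mathcal T$, its conditional excess loss is therefore the binary relative entropy $\mathrm{KL}(\pi^t_v\|q^t_v)\ge2(\pi^t_v-q^t_v)^2$. Off $\mathcal T$, its loss is nonnegative. Hence

$$\mathbb E|q^t_v-\pi^t_v|\le\sqrt{5\alpha}+\tau\le\varepsilon .$$

On $\mathcal T$, thresholding $\pi^t_v$ is the optimal decision of radius $2t$. Thresholding $q^t_v$ instead adds at most $2|q^t_v-\pi^t_v|$ to the conditional error probability. The total excess BER is at most $2\varepsilon+\tau\le3\varepsilon$. ∎

## Appendix F. Proofs of Theorem 3 and Corollary 2

LP decoding of expanders is known to correct a linear number of errors [24]. We need a version with a margin, which follows from the block decomposition used in [25].

**Lemma 4.** Under condition 3, let $k_0=\lfloor\lambda n\rfloor\ge1$. Every $\omega\in\mathcal K$ and every set $S$ of at most $k_0$ bits satisfy $\omega(S):=\sum_{v\in S}\omega_v\le\|\omega\|_1/3$.

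*Proof.* Use only the rows in condition 3. Sort the bits by decreasing $\omega$, and cut the list into groups $S_0,S_1,\dots$ of size $k_0$; the last may be smaller. It suffices to bound $\omega(S_0)$.

Give each edge the weight of its bit. At each check adjacent to $S_0$, call the edge to its first bit *leading*. Let $E_i$ be the weight of the non-leading edges between these checks and $S_i$. By the cone inequalities, the leading edges weigh at most $\sum_{i\ge0}E_i$. Thus

$$l\,\omega(S_0)\le2E_0+\sum_{i\ge1}E_i .$$

For $j\le k_0$, expansion shows that the first $j$ bits have at most $lj/8$ non-leading edges. Summation by parts gives $E_0\le l\,\omega(S_0)/8$.

For $i\ge1$, expansion of $S_0\cup S_i$ shows that at most $lk_0/4$ edges join $S_i$ to the checks adjacent to $S_0$. Each weighs at most $\omega(S_{i-1})/k_0$, so $\sum_{i\ge1}E_i\le l\|\omega\|_1/4$. Hence $\omega(S_0)\le\omega(S_0)/4+\|\omega\|_1/4$. ∎

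*Proof of Theorem 3.* When the ball of $v$ is a tree, $\mathbb E|\pi^t_v-e_v|=2\,\mathbb E\,\pi^t_v(1-\pi^t_v)$, which is at most twice the error probability of BP at $v$. By conditions 1 and 2 and Theorem 2, a cascade of fixed size therefore has soft error at most $\lambda/16$ for all large $n$, with probability at least $1-\delta/2$. Fix such a cascade.

Let $S=\{v:|q^t_v-e_v|>1/8\}$. Then $\mathbb E|S|\le\lambda n/2$. Each of the independent pairs $(\zeta_u,e_u)$ affects a bounded number of outputs. So McDiarmid's inequality gives $\Pr(|S|>k_0)\le\exp(-cn)$ for some $c>0$.

We have $\zeta'_vz_v=1-2|q^t_v-e_v|$, which is at least $3/4$ off $S$ and at least $-1$ on $S$. If $|S|\le k_0$, Lemma 4 gives, for every $\omega\in\mathcal K$,

$$\sum_v\zeta'_vz_v\omega_v\ge\tfrac34\|\omega\|_1-\tfrac74\,\omega(S)\ge\tfrac16\|\omega\|_1 .$$

So the distribution of $(\zeta',e)$ has $D_{1/6}\le2\exp(-cn)$. Apply Theorem 1 with confidence parameter $\delta/2$. By (1), for large $n$,

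$$\mathcal R_{\rm FER}\le n\big(96\exp(-cn)+1/(2n^2)\big)\le1/n .$$

The width, the depth, the number of steps and the sample size are all polynomial in $n$. ∎

*Proof of Corollary 2.* Fix $R'$ strictly between $R$ and capacity. Kudekar, Richardson and Urbanke [26] show that there is a spatially coupled ensemble, with bounded degrees and design rate at least $R'$, whose density evolution on the channel tends to zero error. By the standard local convergence and concentration results [15], it contains a sequence of codes satisfying conditions 1 and 2.

While there is a row of weight one, delete its bit and discard any zero rows. This preserves the dimension, so at least an $R'$ fraction of the bits remain. Deleting a bit amounts to revealing it to the decoder, which cannot increase the error of BP on a tree. Conditions 1 and 2 are therefore preserved.

Now add the rows of an independent random $(9,l')$-regular graph, where $l'\ge9/(R'-R)$. To meet divisibility, first take a direct sum of a bounded number of copies of the code. Since $7/8<1-1/9$, the new graph satisfies condition 3 for some $\lambda>0$ with probability tending to one [15, Ch. 8]. It is simple with probability bounded away from zero.

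For each fixed length, the expected number of cycles that use a new edge is bounded. So we can choose the graphs to be simple, to satisfy condition 3 and to preserve condition 1. Further syndrome bits cannot increase the error of BP on a tree, so condition 2 also holds. The rate is at least $R'-9/l'\ge R$, and Theorem 3 applies. ∎
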